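# Optimal Model-Based Clustering of Time-Evolving Networks without Dyadic Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of temporal exponential-family random graph models (TERGMs) group the nodes of a time-evolving network by how their ties form and persist. To keep the likelihood tractable, dyads are usually taken to be independent given the past. We show that this restriction can be removed. We give a polynomial-time algorithm that selects the number of communities, estimates the parameters and recovers the memberships. The statistics may depend on the entire past, and each transition may itself be an exponential-family random graph. No stationarity, mixing or weak-dependence condition is imposed. At logarithmic degree, we prove that no estimator, even one given all parameters, improves on the algorithm's number of errors by a polynomial factor. This lower bound covers conditionally independent transitions, and also transitions with degree-based dependence of any fixed strength. As applications, we obtain sharp exact recovery thresholds for a model with triadic closure and for a block model with interacting degrees.

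## 1 Introduction

Ties in a social, economic or biological network seldom evolve separately. Friends of friends become friends, popular nodes attract further ties, and busy nodes decline them. TERGMs (Hanneke et al., 2010) and their separable version, STERGMs (Krivitsky and Handcock, 2014), were designed to express these effects. Building on Vu et al. (2013), Lee, Xue and Hunter (2017) proposed to detect communities by fitting a finite mixture of such models. Because the likelihood of a general transition is intractable, they restricted attention to *conditional dyadic independence*. They proved identifiability and assessed recovery by simulation. Two questions remain. When can the communities be recovered? Is the restriction needed to recover them efficiently?

For stochastic block models the first question is well understood. The exact recovery threshold is known (Abbe et al., 2016; Mossel et al., 2016; Abbe and Sandon, 2015). Optimal error exponents are attained by local refinement (Gao et al., 2017) and by variational EM (Zhang and Zhou, 2020; Liu et al., 2026). The number of blocks can be selected consistently (Cerqueira et al., 2026). Temporal extensions let each dyad follow its own Markov chain (Avrachenkov et al., 2020; Jiang et al., 2023; Wang et al., 2026). In all of these results, distinct dyads are independent given the memberships.

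Much less is known when dyads interact. Exponential-family random graphs can have several phases, and local Markov chains for them can mix exponentially slowly (Bhamidi et al., 2011; Chatterjee and Diaconis, 2013). Schweinberger (2020) proves consistent recovery of blocks when dependence is confined within them. Wang et al. (2019) give a fitting algorithm for mixtures of such models. Chang et al. (2024) estimate autoregressive networks with dependent edges but no latent communities. In Ising models, pseudo-likelihood estimates a few parameters without weak dependence (Chatterjee, 2007a; Ghosal and Mukherjee, 2020). We know of no optimal recovery result for TERGM mixtures whose statistics couple different dyads.

This paper answers both questions for a broad class of mixtures. We compare our algorithm with an oracle that classifies a node from the conditional law of its own ties, given all other ties, memberships and parameters.

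- Theorem 1 shows that a polynomial-time algorithm makes at most twice as many errors as there are nodes on which this oracle is wrong or nearly undecided.
- Theorem 2 shows that no estimator does substantially better. This needs a new argument, because in a dependent transition the rest of the network also carries information about a node.
- Theorem 3 turns these bounds into explicit thresholds.

Section 2 presents the model. Sections 3 and 4 give the selection criterion and the algorithm. Section 5 establishes optimality, and Section 6 treats two examples. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Mixtures of TERGMs with dependent dyads

We observe undirected networks $Y_0,\dots,Y_T$ on $n$ nodes. The memberships $z_1,\dots,z_n$ are independent, with positive probabilities $\pi_1,\dots,\pi_{K_0}$, and $Y_0$ is independent of them. Given $z$ and the past $Y_0,\dots,Y_{t-1}$,

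$$
\operatorname{pr}(Y_t=y\mid \text{past},z)\ \propto\ \prod_{i<j}w_{t,ij}^{\,y_{ij}}\ \exp\Big\{\sum_{i<j}y_{ij}\,\theta_{z_iz_j}^\top x_{t,ij}+\beta^\top g_t(y)\Big\}. \tag{1}
$$

The baseline odds $w_{t,ij}\ge0$, the dyadic statistics $x_{t,ij}$ and the dependence statistics $g_t(\cdot)$ are known functions of the past, computable in polynomial time. They do not involve $z$. The case $g_t=0$ is conditional dyadic independence.

The symmetric array $\theta$ has distinct rows and entries in a known compact set $\Theta$. The vector $\beta$ lies in a known compact set $\mathcal B$, which may be a single point. An upper bound $K\ge K_0$ is known. These quantities, $\pi$ and $T$ are fixed as $n\to\infty$.

Let $\rho\le1$ be the density scale, and assume $d=n\rho\ge c_0\log n$ for some $c_0>0$. We write "w.h.p." for "with probability tending to one". The number of nodes misclassified by $\hat z$, minimized over relabelings, is $\operatorname{err}(\hat z)$.

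Call a symmetric nonnegative matrix $W$ *spread*, with constant $B$, if its entries are at most $B$, its row sums are at most $Bd$, and

$$
W\le \lambda\,\mathbf 1\mathbf 1^\top/n+E\quad\text{entrywise}
$$

for some $0\le\lambda\le Bd$ and some symmetric $E$ with operator norm $\|E\|\le B\sqrt d$. Sums of spread matrices are spread. If $W$ is spread, then so is $W^2/d$, as one sees by squaring the last display.

For a dyad $e$, let $D_eg(y)$ be the change in $g$ when $y_e$ is switched from 0 to 1. We assume that for some constant $B$, w.h.p. and for every $t$:

**(A1)** The matrix $W_t=(w_{t,ij})$ is spread, and $|x_{t,ij}|\le B$.

**(A2)** For every dyad $e$, $\ \max_y|D_eg_t(y)|\le B$ and $\sum_{f\ne e}w_{t,f}\max_y|D_eD_fg_t(y)|\le B$.

Weak-dependence conditions require the last sum, scaled by $\beta$, to be small. Here $B$ is arbitrary.

**Example 1:** Take $\rho=1$ and $w_{t,ij}=1$. The choice $x_{t,ij}=2Y_{t-1,ij}-1$ gives the stability mixture of Lee et al., and $x_{t,ij}=(1-Y_{t-1,ij},Y_{t-1,ij})$ gives their formation and persistence mixture. We may add lagged transitivity to $x$. We may also let $g_t$ consist of $n^2$ times any fixed subgraph densities of $y$, such as those of triangles and stars. This includes the slowly mixing models of Bhamidi et al. (2011).

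**Example 2:** In a sparse network, give odds 1 to existing ties and odds $\rho+(Y_{t-1}^2)_{ij}/d$ to other dyads. Persistence, triadic closure and new encounters then all occur on the scale of $d$ ties per node. If $Y_0$ is spread, (A1) follows by induction from Lemma 1(c). Degree terms $g_t(y)=d\sum_j\phi\{\deg_j(y)/d\}$ satisfy (A2) when $\phi'$ and $\phi''$ are bounded. The choice $\phi(s)=1-e^{-s}$ is a geometrically weighted degree statistic.

### 2.2 Parameter identifiability

Given the past and all other dyads of $Y_t$, the tie $Y_{t,ij}$ has odds $w_{t,ij}e^{\eta_{t,ij}}$, where

$$
\eta_{t,ij}=\theta_{z_iz_j}^\top x_{t,ij}+\beta^\top D_{ij}g_t(Y_t).
$$

A *candidate* is a triple $(\tilde z,\tilde\theta,\tilde\beta)$ with $\tilde K\le K$ classes and parameters in $\Theta$ and $\mathcal B$. Let $\tilde\eta$ be the corresponding value of $\eta$, and put

$$
\Delta=\rho\sum_{i<j}|\tilde\theta_{\tilde z_i\tilde z_j}-\theta_{z_iz_j}|^2+nd\,|\tilde\beta-\beta|^2 .
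$$

We require a restricted eigenvalue condition on the realized statistics.

**(A3)** W.h.p., every candidate satisfies $\sum_t\sum_{i<j}w_{t,ij}(\tilde\eta_{t,ij}-\eta_{t,ij})^2\ge c_0\Delta-Bn\sqrt d$.

**Remark 1:** Suppose $\beta$ is known. Then (A3) is immediate for the stability statistic. It also holds when $x$ indicates the type of a dyad and each type has total weight at least $c\rho|S||R|-Cn\sqrt d$ between any node sets $S$ and $R$. To see this, sum over the cells of the common refinement of $z$ and $\tilde z$. This covers formation and persistence when $T\ge2$ and all odds are at least $c\rho$, because $Y_{t-1}$ and its complement then dominate Erdős–Rényi graphs.

**Remark 2:** An unknown $\beta$ requires change statistics that the block terms cannot imitate. For instance, take a sparse model with $x=1$, $\phi(s)=1-e^{-s}$, and odds $\rho$ and $L\rho$ in two transitions. For a large constant $L$, the change statistic of every dyad differs by a constant between the two times, so (A3) holds. If a dependence statistic is collinear with the block terms, its coefficient must be known.

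## 3 Model selection

We use the pseudo-likelihood of Besag (1975) and Strauss and Ikeda (1990). For $\vartheta\in\Theta$ and $b\in\mathcal B$, put $\eta=\vartheta^\top x_{t,ij}+b^\top D_{ij}g_t(Y_t)$ and

$$
\ell_{ij}(\vartheta,b)=\sum_t\big\{Y_{t,ij}\,\eta-\log(1+w_{t,ij}e^{\eta})\big\},\qquad \ell_{ii}=0.
$$

With $\varepsilon=1/\log\log n$, we rank candidates by

$$
\mathrm{PL}(\tilde z,\tilde\theta,\tilde\beta)-\sqrt\varepsilon\,nd\,\tilde K,\qquad
\mathrm{PL}(\tilde z,\tilde\theta,\tilde\beta)=\sum_{i<j}\ell_{ij}(\tilde\theta_{\tilde z_i\tilde z_j},\tilde\beta). \tag{2}
$$

When $g_t=0$, the first term is the conditional log-likelihood of Lee et al., up to an additive constant. The penalty is heavier than theirs. It is large enough that we need to maximize (2) only over a short list.

## 4 Computation

The conditional mean of $Y_t$ need not have low rank, so the usual justification of spectral clustering is unavailable. We instead use subspace enumeration (Kolla, 2011; Arora et al., 2010) to construct the list. We then update each membership using one of two scores.

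The *pseudo-likelihood score* of label $k$ for node $i$ is

$$
\Lambda_i^{\rm pl}(k)=\sum_j\ell_{ij}(\theta_{kz_j},\beta).
$$

For the second score, write a network as $(r,y^{-i})$, where $r\in\{0,1\}^{n-1}$ is the row of node $i$. Define

$$
H_{t,ik}(r)=\sum_jr_j\,\theta_{kz_j}^\top x_{t,ij}+\beta^\top\{g_t(r,Y_t^{-i})-g_t(0,Y_t^{-i})\},\qquad
\Psi_{t,ik}=\log\sum_r\prod_jw_{t,ij}^{r_j}\,e^{H_{t,ik}(r)}.
$$

The *row score* is

$$
\Lambda_i^{\rm row}(k)=\sum_t\{H_{t,ik}(Y_{t,i\cdot})-\Psi_{t,ik}\}.
$$

Up to a term free of $k$, it is the sum over $t$ of the log-probability of row $i$ given the past and $Y_t^{-i}$. The two scores agree when $g_t=0$. Although $\Psi_{t,ik}$ involves $2^{n-1}$ terms, importance sampling evaluates it in polynomial time when $d=O(\log n)$. This is the regime of the recovery threshold.

**Algorithm 1.**

1. For each $\tilde K\le K$ and each $(\tilde\theta,\tilde\beta)$ on an $\varepsilon$-grid, form the matrices $M^{kl}=(\ell_{ij}(\tilde\theta_{kl},\tilde\beta))_{ij}$. Let $V^{kl}$ be the span of the $\lceil\varepsilon^{-3}\rceil$ eigenvectors of $M^{kl}$ whose eigenvalues are largest in absolute value. For each choice of vectors $v^{kl}$ from an $\varepsilon\sqrt n$-net of the ball of radius $\sqrt n$ in $V^{kl}$, list the candidate with
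$$\tilde z_i\in\arg\max_k\sum_l(M^{kl}v^{kl})_i.$$
2. Let $(\hat z,\hat\theta,\hat\beta)$, with $\hat K$ classes, maximize (2) over the list.
3. Repeat $\lceil\log n\rceil$ times: replace every $\hat z_i$ simultaneously by a maximizer of $\Lambda_i(k)$, evaluated at the current $(\hat z,\hat\theta,\hat\beta)$.

For either score, evaluated at the *true* memberships and parameters, define

$$
m_i=\min_{k\ne z_i}\{\Lambda_i(z_i)-\Lambda_i(k)\},\qquad N(\delta)=\#\{i:m_i\le\delta d\}.
$$

Thus $N(\delta)$ counts the nodes on which the oracle is wrong or nearly undecided. Also let

$$
I_{ik}=\sum_t\sum_jw_{t,ij}\{(\theta_{kz_j}-\theta_{z_iz_j})^\top x_{t,ij}\}^2 .
$$

**Theorem 1.** *Assume (A1)–(A3), and run Algorithm 1 with either score.*

*(a) W.h.p. $\hat K=K_0$. Up to relabeling, $(\hat\theta,\hat\beta)\to(\theta,\beta)$ in probability.*

*(b) For every fixed $\delta>0$, w.h.p. $\operatorname{err}(\hat z)\le2N(\delta)$. For small $\delta$, w.h.p. $N(\delta)=O(n/\sqrt d)$.*

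*(c) Suppose that w.h.p. $I_{ik}\ge c_1d$ for all $i$ and $k\ne z_i$, where $c_1>0$. There is a constant $C_1$ such that $d\ge C_1\log n$ implies $\operatorname{err}(\hat z)=0$ w.h.p.*

*The running time is polynomial for the pseudo-likelihood score. It is polynomial for the row score when $d=O(\log n)$.*

In particular, the stability mixture of Example 1 is recovered exactly in the presence of triangle and star terms of any known strength.

**Remark 3:** The list has $n^{o(1)}$ members, but it is far too long for practical use. The analysis of Step 3 applies to any starting value with $o(n)$ errors and consistent parameters, including one computed from the same data.

## 5 Optimality

From now on, $N(\delta)$ refers to the row score. The lower bound uses the following condition.

**(A4)** We have $d=O(\log n)$, and

$$
\beta^\top g_t(y)=d\sum_j\phi_{t,j}\{s_j(y)\},
$$

where $d\,s_j(y)$ is the number of ties of node $j$ in a set $\mathcal E_t$ of dyads with $w_{t,e}\le B\rho$. The set $\mathcal E_t$ and the functions $\phi_{t,j}$ may depend on the past in any way, subject to $|\phi_{t,j}'|,|\phi_{t,j}''|\le B$.

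At logarithmic degree, this includes every model with $g_t=0$. It also includes STERGMs with degree dependence of any fixed strength among new encounters.

**Theorem 2.** *Assume (A1), (A2) and (A4). Let $\check z$ be any estimator, which may use $K_0,\pi,\theta,\beta$ and unlimited computation.*

*(a) For every fixed $\delta>0$, w.h.p.*
$$
N(\delta)\le e^{2\delta d}\{\operatorname{err}(\check z)+\lceil\log^2n\rceil\}.
$$

*(b) If $g_t=0$ and $\operatorname{pr}\{\operatorname{err}(\check z)\ge1\}\le n^{-\zeta}$ for some $\zeta>0$, then $N(\delta)=0$ w.h.p. for small $\delta$.*

Combining the two theorems, with $\delta$ small, gives our main conclusion.

**Corollary 1.** *Assume (A1)–(A4), and run Algorithm 1 with the row score. For every $\zeta>0$ and every estimator $\check z$,*

$$
\operatorname{pr}\big[\operatorname{err}(\hat z)\le n^{\zeta}\{1+\operatorname{err}(\check z)\}\big]\to1 .
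$$

*If $g_t=0$ and some estimator achieves exact recovery with polynomially small failure probability, then Algorithm 1 achieves exact recovery w.h.p.*

The corollary compares estimators on the same realization. It therefore applies even when the dynamics have no deterministic limit and no error exponent exists.

**Remark 4:** The row score is not the likelihood of $z_i$. Changing one membership also changes the law of $Y_t^{-i}$, and it can shift the balance between competing phases. The proof shows that all such effects are summarized by $O(\log^2n)$ bits, which cannot resolve polynomially many ambiguous nodes. We do not prove optimality for dependence terms outside (A4).

## 6 Applications to two explicit models

Take two equally likely communities, $d=\log n$, and an empty $Y_0$.

**Model I (triadic closure).** At time 1, ties form independently with odds $a_1\rho$ within communities and $b_1\rho$ between them. At time 2, existing ties persist independently with odds 1. Each other dyad forms a tie independently, with odds $a_2(Y_1^2)_{ij}/d$ within communities and $b_2(Y_1^2)_{ij}/d$ between them. The four rates are positive and unknown, with $(a_1,a_2)\ne(b_1,b_2)$. Put

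$$
\mu=\frac{a_1+b_1}2,\qquad h=\frac{(\sqrt{a_2}-\sqrt{b_2})^2}2,\qquad J=\mu-\sqrt{a_1b_1}\,e^{-\mu h}.
$$

**Model II (interacting degrees).** There is one transition. The baseline odds are $a\rho$ within communities and $b\rho$ between them, with $a\ne b$ positive and unknown. The dependence term is $d\sum_j\phi\{\deg_j(y)/d\}$, where $\phi$ is known and concave, $\phi(0)=0$, and $\phi',\phi''$ are bounded. Let $\mu=(a+b)/2$, let $s_*$ be the unique root of $s=\mu e^{2\phi'(s)}$, and put $\lambda=e^{\phi'(s_*)}$. Define

$$
F(\nu)=\max_{s\ge0}\{s\log(e\nu/s)+\phi(s)\},\qquad J=F(\lambda\mu)-F(\lambda\sqrt{ab}).
$$

**Theorem 3.** *In either model, run Algorithm 1 with the row score. If $J>1$, it recovers the communities exactly w.h.p. If $J<1$, then w.h.p. it makes $n^{1-J+o(1)}$ errors, and every estimator makes at least $n^{1-J-o(1)}$.*

For $h=0$, or for $\phi=0$, we recover the classical threshold of Abbe et al. (2016) and Mossel et al. (2016).

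In Model I, adding up the Chernoff information of the two transitions along a typical trajectory would give $\mu-\sqrt{a_1b_1}+\mu^2h$. This overstates $J$ whenever $h>0$. The hardest nodes form few ties at time 1, and so they also have few triangles to close at time 2.

## Appendix A: Preliminary lemmas

The letters $c,C$ denote positive constants independent of $n$. The conditions (A1), (A2) and (A4) for transition $t$ are determined by the past. Where they fail, replace $w_t$ and $g_t$ by zero. This changes the law of $(z,Y)$ by $o(1)$ in total variation, so we may assume that they always hold. W.h.p. every community has at least $cn$ nodes.

Call a law on binary vectors *regular* if it is proportional to $\prod_ew_e^{y_e}e^{H(y)}$, with $w_e\le C$ and $|D_eH|\le C$. A transition is regular given the past. So is one row given the past and the remaining dyads.

**Lemma 1.**

*(a) A regular law is stochastically dominated by independent Bernoulli variables with means $\bar p_e=\min(1,Cw_e)$.*

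*(b) If $|\tilde H(y)-H(y)|\le\sum_e\alpha_ey_e$ with $0\le\alpha_e\le C$, the two log-normalizers differ by at most $C\sum_ew_e\alpha_e$.*

*(c) W.h.p. each $Y_t$, $t\ge1$, is spread.*

*Proof.* Given any other coordinates, coordinate $e$ equals 1 with probability at most $\bar p_e$. Sequential coupling proves (a).

The difference in (b) is $\log \mathrm E\,e^{\tilde H-H}$. Bound it above by (a), and below by (a) and Jensen's inequality.

For (c), let $\bar Y\ge Y_t$ be the dominating graph. Its degrees are $O(d)$ w.h.p. by Chernoff's bound. A symmetric matrix with independent centered entries bounded by 1, and row variance sums at most $\sigma^2$, has norm at most $C(\sigma+\sqrt{\log n})$ w.h.p. (Bandeira and van Handel, 2016). Thus $\|\bar Y-\bar p\|\le C\sqrt d$. Finally, $Y_t\le CW_t+(\bar Y-\bar p)$ entrywise. ∎

It follows that $\Omega=\sum_{t\ge1}(W_t+Y_t)$ is spread w.h.p. On this event, every node set $S$ satisfies

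$$
\mathbf 1_S^\top\Omega\mathbf 1_S\le C\big(d|S|/n+\sqrt d\big)|S|,\qquad
\|\Omega\mathbf 1_S\|^2\le C\big(d^2|S|/n+d\big)|S|. \tag{3}
$$

Both $\ell_{ij}$ and its gradient are bounded by $C\Omega_{ij}$. Suppose we change the memberships on $S$ and the parameters by at most $\gamma$. By this bound and Lemma 1(b), either score $\Lambda_i(k)$ changes by at most

$$
C\{(\Omega\mathbf 1_S)_i+\gamma d\}. \tag{4}
$$

The next lemma adapts the method of Chatterjee (2007a,b) to sparse variables.

**Lemma 2.** *Let $Y$ have a regular law with $|D_eD_fH|\le A_{ef}$, where $A$ is symmetric and $\sum_{f\neq e}w_fA_{ef}\le C$. Let $p_e$ be the probability that $Y_e=1$ given the other coordinates. Suppose $\sum_ew_e\le m$, and put $U=\sum_eu_e(Y_e-p_e)$ with $|u_e|\le C$.*

*(a) If the $u_e$ are constants, then $\operatorname{pr}(|U|\ge s)\le2\exp\{-c\min(s^2/m,s)\}$.*

*(b) If $u_e$ is a function of the other coordinates with $|D_fu_e|\le CA_{ef}$, then $\mathrm EU^2\le Cm$.*

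*Proof.* Conditioning on the other coordinates gives, for any function $f$,

$$
\mathrm E\{u_e(Y_e-p_e)f(Y)\}=\mathrm E\{u_e\,p_e(1-p_e)\,D_ef\}. \tag{5}
$$

We have $p_e\le Cw_e$ and $|D_ep_f|\le Cw_fA_{ef}$.

In case (a), these bounds give $|D_eU|\le C$. Hence $|D_ee^{\kappa U}|\le C|\kappa|e^{\kappa U}$ for $|\kappa|\le1$. Summing (5) over $e$ yields

$$|\mathrm E\,Ue^{\kappa U}|\le C|\kappa|m\,\mathrm Ee^{\kappa U}.$$

Integrating gives $\log \mathrm Ee^{\kappa U}\le C\kappa^2m$, and Chernoff's bound applies.

In case (b), $|D_eU|\le C+C\sum_{f\neq e}(Y_f+w_f)A_{ef}$, which has bounded expectation. Apply (5) with $f=U$. ∎

The next lemma uses the local-to-global argument of Barak et al. (2011). Anderson et al. (2025) prove a closely related comparison.

**Lemma 3.** *If $\Omega$ is spread and $M$ is symmetric with $|M_{ij}|\le C\Omega_{ij}$, then $M$ has at most $C\varepsilon^{-2}$ eigenvalues of absolute value at least $\varepsilon d$.*

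*Proof.* Let $\bar\Omega=\lambda\mathbf 1\mathbf 1^\top/n+E$ dominate $\Omega$. Let $P$ project onto the $r$ eigenvectors with eigenvalue at least $\varepsilon d$. Set $Q_{ij}=P_{ij}^2/\sqrt{P_{ii}P_{jj}}$, with $0/0=0$.

The matrix $Q$ is positive semidefinite and has trace $r$. Moreover,

$$\sum_{ij}Q_{ij}\le\sum_{ij}P_{ij}^2/P_{ii}\le n.$$

Therefore $\sum_{ij}\bar\Omega_{ij}Q_{ij}\le C(d+r\sqrt d)$. By Cauchy–Schwarz,

$$
(\varepsilon dr)^2\le C\Big(\sum_{ij}\bar\Omega_{ij}|P_{ij}|\Big)^2
\le C\sum_{ij}\bar\Omega_{ij}\sqrt{P_{ii}P_{jj}}\ \sum_{ij}\bar\Omega_{ij}Q_{ij}
\le Cdr\,(d+r\sqrt d).
$$

Since $\varepsilon^2\sqrt d\to\infty$, we get $r\le C\varepsilon^{-2}$. Apply the same argument to $-M$. ∎

## Appendix B: Proof of Theorem 1

**Lemma 4.** *W.h.p., every candidate satisfies*
$$
\mathrm{PL}(\tilde z,\tilde\theta,\tilde\beta)-\mathrm{PL}(z,\theta,\beta)\le Cn\sqrt d-c\Delta .
$$

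*Proof.* On a bounded interval, the second derivative of $\log(1+we^\eta)$ is at least $cw$. Writing $u=\tilde\eta-\eta$, the left side is therefore at most

$$
\sum_{t,e}u_{t,e}(Y_{t,e}-p_{t,e})-c\sum_{t,e}w_{t,e}u_{t,e}^2 .
$$

Condition (A3) handles the second sum.

The first sum is a linear combination, with a bounded number of bounded coefficients, of coordinates of vectors of two kinds:

$$
\sum_{i\in S,\,j\in R}x_{t,ij}(Y_{t,ij}-p_{t,ij})\qquad\text{and}\qquad\sum_eD_eg_t(Y_t)\,(Y_{t,e}-p_{t,e}).
$$

Condition on $z$ and the past. Lemma 2(a), with a union bound over the $4^n$ pairs $(S,R)$, bounds all vectors of the first kind by $Cn\sqrt d$ w.h.p. Those of the second kind do not depend on the candidate, and are $O_P(\sqrt{nd})$ by Lemma 2(b). ∎

**Lemma 5.**

*(a) For each $c_1>0$ there is $\delta_0>0$ such that, for either score and every $i$,*
$$
\operatorname{pr}\Big(m_i\le\delta_0d,\ \min_{k\ne z_i}I_{ik}\ge c_1d\Big)\le Ce^{-cd}.
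$$

*(b) For small $c_1$, w.h.p. at most $Cn/\sqrt d$ nodes have $\min_{k\ne z_i}I_{ik}<c_1d$.*

*Proof.* (a) Condition on $z$, and fix $k\ne z_i$. Put $u_{t,j}=(\theta_{kz_j}-\theta_{z_iz_j})^\top x_{t,ij}$ and

$$U=\sum_{t,j}u_{t,j}(Y_{t,ij}-p_{t,ij}).$$

Apply Lemma 2(a) to row $i$ in each transition. For each fixed $c_2>0$, it gives $\operatorname{pr}(|U|\ge c_2d)\le Ce^{-cd}$. As in Lemma 4,

$$\Lambda_i^{\rm pl}(k)-\Lambda_i^{\rm pl}(z_i)\le U-cI_{ik}.$$

This proves the claim for the pseudo-likelihood score.

For the row score, let $L=\Lambda_i^{\rm row}(k)-\Lambda_i^{\rm row}(z_i)$. Then $e^L$ is the density, relative to the true law, of another process. At each time, that process draws $Y_t^{-i}$ from its true law given the past, and then draws row $i$ conditionally with label $k$.

Define $U^\circ$ like $U$, but with the conditional probabilities $p^\circ$ for label $k$. Lemma 2(a) applies to $U^\circ$ under the new process. Consequently

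$$
\operatorname{pr}(L\ge-\delta_0d,\ |U^\circ|\ge c_2d)\le Ce^{\delta_0d-cd}.
$$

Finally, $U-U^\circ=\sum u(p^\circ-p)\ge cI_{ik}$. For small $c_2$, the event $I_{ik}\ge c_1d$ thus forces $|U|\ge c_2d$ or $|U^\circ|\ge c_2d$. Choose $\delta_0$ small.

(b) Fix $a\ne k$. Let $S$ consist of $s\le c_1n$ nodes of community $a$ with $I_{ik}<c_1d$. Form a candidate by relabeling $S$ as $k$ and keeping the true parameters.

Since the rows of $\theta$ are distinct, $\Delta\ge cds$ for small $c_1$. By (3), the left side of (A3) is at most $Cc_1ds+Cs\sqrt d$. For small $c_1$, (A3) then forces $s\le Cn/\sqrt d$. This holds for every such $S$, which proves the claim. ∎

By Lemma 5 and Markov's inequality, w.h.p. $N(\delta_0)\le Cn/\sqrt d$ for both scores. Under the hypothesis of Theorem 1(c), w.h.p. $N(\delta_0)=0$ once $C_1$ is large. So (c) follows from (b). It remains to analyze the three steps.

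**Step 1.** Take $\tilde K=K_0$ and the grid point nearest the truth. Let $\mathbf 1_l$ be the indicator of community $l$, and let $v^{kl}$ be the net point nearest its projection on $V^{kl}$.

By Lemma 3, the eigenvalues discarded from $M^{kl}$ are below $\varepsilon d$ in absolute value. Also $\|M^{kl}\|\le Cd$. Hence

$$
\|M^{kl}(v^{kl}-\mathbf 1_l)\|\le C\varepsilon d\sqrt n .
$$

By (4), $\sum_l(M^{kl}\mathbf 1_l)_i$ is within $C\varepsilon d$ of the oracle score $\Lambda^{\rm pl}_i(k)$. This candidate therefore errs on at most $C(\varepsilon^2+d^{-1/2})n$ nodes. Since the row sums of $\Omega$ are $O(d)$, its pseudo-likelihood is at least $\mathrm{PL}(z,\theta,\beta)-C\varepsilon nd$.

**Step 2.** Compare the selected candidate with the one just found. Lemma 4 gives

$$
c\Delta+\sqrt\varepsilon\,nd\,(\hat K-K_0)\le C\varepsilon nd .
$$

Thus $\hat K\le K_0$ and $\Delta=o(nd)$. In particular, $\hat\beta\to\beta$.

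For each community $a$, let $k(a)$ be its most frequent fitted label. This label is carried by at least $cn$ of its nodes, so $\hat\theta_{k(a)k(b)}\to\theta_{ab}$. The rows of $\theta$ are distinct, so $k(\cdot)$ is injective. Hence $\hat K=K_0$, and we relabel so that $k(a)=a$.

Every misclassified node contributes at least $cd$ to $\Delta$, through its dyads with correctly classified nodes. There are therefore $o(n)$ errors. This proves (a).

**Step 3.** Since $N(\delta)$ increases with $\delta$, we may assume $\delta\le\delta_0$. Let $S$ be the current error set and $S^+$ the next one.

By (4), a node in $S^+$ has either $m_i\le\delta d$ or $(\Omega\mathbf 1_S)_i\ge c\delta d$. This remains true if the scores are computed with an $O(1)$ error. By (3),

$$
|S^+|\le N(\delta)+C\delta^{-2}\big(|S|/n+1/d\big)|S| .
$$

The initial $|S|$ and $N(\delta)$ are both $o(n)$. By induction, the factor multiplying $|S|$ stays below $1/4$. After $\lceil\log n\rceil$ rounds, $|S|\le\tfrac43N(\delta)+o(1)$. Both counts are integers, so (b) follows.

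**Running time.** The list has $\exp\{O(\varepsilon^{-3}\log\varepsilon^{-1})\}=n^{o(1)}$ members. For the row score, write

$$
e^{\Psi_{t,ik}}=\prod_j(1+w_{t,ij})\cdot \mathrm E\,e^{H_{t,ik}(r)},
$$

where the $r_j$ are independent with odds $w_{t,ij}$. Since $|H_{t,ik}(r)|\le C\sum_jr_j$, the second moment of $e^{H_{t,ik}(r)}$ is at most $e^{Cd}$ times its squared mean.

By Chebyshev's inequality, an average of $n^3e^{Cd}$ fresh samples is accurate within a factor 2, except with probability $O(n^{-3})$. There are $O(n\log n)$ evaluations, and $e^{Cd}$ is polynomial when $d=O(\log n)$. ∎

## Appendix C: Proof of Theorem 2

We may condition on any randomization used by $\check z$. For part (a), fix a small $\gamma>0$ and let $m=\lceil\log^2n\rceil$. Constants multiplying $\gamma d$ below do not depend on $\gamma$.

We construct a small family of modified models under which the row score controls the true likelihood ratio. We then count the labelings that are about as likely as the truth. In Steps 1–3, fix $t$ and the past, and drop the subscript $t$.

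**Step 1: the row normalizers have a short description.** Write $\Psi_{ik}(z,y)$ for the row log-normalizer at memberships $z$ and network $y$. Define

$$
G_{ik}(z,y)=\sum_{j:\,ij\in\mathcal E}\alpha_j,\qquad
\alpha_j=w_{ij}\exp\{\theta_{kz_j}^\top x_{ij}+\phi_j'(s_j(y))\}\le C\rho .
$$

Let $q$ be the number of ties of $r$ in $\mathcal E$. By Taylor's theorem, the dependence term in $H_{ik}(r)$ equals

$$
d\{\phi_i(q/d)-\phi_i(0)\}+\sum_{j:\,ij\in\mathcal E}r_j\,\phi_j'(s_j(y))+O(q/d).
$$

By Lemma 1(b), the remainder changes $\Psi_{ik}$ by $O(1)$. Dyads outside $\mathcal E$ contribute a term that does not depend on $y$.

Put $f(q)=\exp[d\{\phi_i(q/d)-\phi_i(0)\}]$, so that $f(q+1)/f(q)\in[e^{-B},e^B]$. In the sum over $r$, replace each Bernoulli variable with odds $\alpha_j$ by a Poisson variable with mean $\alpha_j$. Each replacement changes the expectation of $f$ by a factor $1+O(\alpha_j^2)$, and $\sum_j\alpha_j^2=o(1)$. The dyads in $\mathcal E$ therefore contribute

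$$
\log\sum_{q\ge0}G_{ik}^q\,f(q)/q!+O(1).
$$

The derivative of this logarithm in $G_{ik}$ lies in $[0,e^B]$. Hence, for all networks $y,\tilde y$,

$$
|\Psi_{ik}(z,y)-\Psi_{ik}(z,\tilde y)|\le C|G_{ik}(z,y)-G_{ik}(z,\tilde y)|+C. \tag{6}
$$

Next, sample $O_\gamma(\log n)$ nodes $j$ uniformly. For each one, record $j$, $z_j$, and $\phi_j'(s_j(y))$ rounded to a fine fixed grid. The corresponding sample averages estimate all the $G_{ik}$. By Hoeffding's inequality and a union bound over $(i,k)$, some sample achieves error at most $\gamma d/2$ for all of them.

There is thus a family of $M=\exp\{O_\gamma(\log^2n)\}$ arrays $G^\omega$, determined by the past, with the following property. Every $(z,y)$ has an index $\omega$ for which

$$
R_\omega(z,y):=\max_{i,k}|G_{ik}(z,y)-G_{ik}^\omega|\le\gamma d/2 .
$$

Changing one membership changes $R_\omega$ by at most $C\rho$. Deleting a row with $|r|$ ties changes it by at most $C\rho(1+|r|/d)$.

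**Step 2: modified transitions.** Let $P_z$ be the transition (1). Define

$$
\chi_\omega(z,y)=\exp\{-\sqrt n\,(R_\omega(z,y)-\gamma d)_+\},\qquad
a_\omega(z)=\sum_yP_z(y)\chi_\omega(z,y),\qquad
P_{z,\omega}=P_z\chi_\omega/a_\omega(z).
$$

Let $Z_\omega(z)$ be the sum over $y$ of the right side of (1) multiplied by $\chi_\omega(z,y)$. Write $z^{ik}$ for $z$ with $z_i$ changed to $k$.

Since $\sqrt n\rho\to0$, changing $z_i$ and deleting row $i$ changes $\log\chi_\omega$ by at most $C(1+|r|/d)$. Sum over row $i$ first and apply Lemma 1(b). This gives

$$
\frac{Z_\omega(z^{ik})}{Z_\omega(z)}=e^{O(1)}\sum_yP_{z,\omega}(y)\exp\{\Psi_{ik}(z,y)-\Psi_{iz_i}(z,y)\}. \tag{7}
$$

The same formula holds for the unmodified model. Since $|\Psi_{ik}|\le Cd$, changing one membership changes $\log a_\omega(z)$ by at most $Cd$.

**Step 3: the effect of changing a membership.** For the true $z$ and the observed $Y_t$, choose $\omega$ with $R_\omega(z,Y_t)\le\gamma d/2$. For a fixed $\omega$, this event has probability at most $a_\omega(z)$. So the chosen index satisfies $a_\omega(z)\ge e^{-n^{1/3}}$, except with probability at most $Me^{-n^{1/3}}\to0$.

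Let $\tilde z$ differ from $z$ on at most $m$ nodes. Then

$$\chi_\omega(\tilde z,Y_t)=1,\qquad a_\omega(\tilde z)\ge e^{-2n^{1/3}}.$$

It follows that

$$
P_{\tilde z,\omega}\{R_\omega(\tilde z,\cdot)>2\gamma d\}\le\exp(-\gamma d\sqrt n+2n^{1/3}).
$$

This event is negligible in (7), where the integrand lies between $e^{-Cd}$ and $e^{Cd}$. On its complement we can apply (6). Therefore

$$
\log\frac{Z_\omega(\tilde z^{ik})}{Z_\omega(\tilde z)}\le\Psi_{ik}(\tilde z,Y_t)-\Psi_{i\tilde z_i}(\tilde z,Y_t)+C\gamma d. \tag{8}
$$

Let $P(z,Y)$ be the joint probability of the memberships and the networks. Define a measure$$
Q(\tilde z,Y)=\operatorname{pr}(Y_0)\prod_i\pi_{\tilde z_i}\sum_{\omega_1,\dots,\omega_T}\ \prod_tP_{\tilde z,\omega_t}(Y_t\mid\text{past}).
$$

Its total mass is $M^T$, because each choice of indices defines a probability law.

Let $S$ be a set of $m$ nodes with $m_i\le\delta d$. Let $z^S$ give each of them its best competing label. Use the indices chosen above, for which $P_{z,\omega_t}(Y_t)\ge P_z(Y_t)$, and change the labels in $S$ one at a time.

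By (8) and (4), the change at node $i$ lowers the logarithm of $\prod_t P_{\tilde z,\omega_t}(Y_t)$ by at most

$$\delta d+C\gamma d+C(\Omega\mathbf 1_S)_i.$$

It lowers the log-prior by at most $C$. By (3), $\mathbf 1_S^\top\Omega\mathbf 1_S=o(dm)$. For small $\gamma$, there is thus an event $\mathcal H$ of probability tending to one on which, for all such $S$,

$$
Q(z^S,Y)\ge e^{-3\delta dm/2}\,P(z,Y). \tag{9}
$$

**Step 4: counting.** By a union bound over relabelings of $\check z$, it suffices to treat the ordinary Hamming distance. Let $\mathcal G_q$ be the part of $\mathcal H$ on which $\check z$ and $z$ differ on exactly $q$ nodes and $N(\delta)>e^{2\delta d}(q+m)$.

For $(z,Y)\in\mathcal G_q$, choose $S$ among the nodes with $m_i\le\delta d$ and $\check z_i=z_i$. There are at least $\{e^{2\delta d}(q+m)/(2m)\}^m$ choices.

Conversely, given $(z^S,Y)$, the set $S$ lies among the $q+m$ nodes on which $z^S$ and $\check z(Y)$ differ. It also determines $z$, because $z=\check z$ on $S$. So each pair $(z^S,Y)$ arises at most $\binom{q+m}m\le\{3(q+m)/m\}^m$ times.

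Summing (9) now gives

$$
\operatorname{pr}(\mathcal G_q)\le M^T\big(6e^{-\delta d/2}\big)^m\le\exp(-c\delta\log^3n).
$$

A union bound over $q\le n$ proves (a).

**Part (b).** Here we use the original law. When $g_t=0$, differences of row scores are exact log-likelihood ratios.

Suppose that $\operatorname{err}(\check z)=0$, every community has at least two nodes, and $m_i\le\delta d$. Giving node $i$ its best competing label produces a pair of probability at least $ce^{-\delta d}P(z,Y)$ on which $\check z$ errs. Each such pair arises at most $K_0!$ times. Hence

$$
\operatorname{pr}\{N(\delta)\ge1\}\le o(1)+Ce^{\delta d}\operatorname{pr}\{\operatorname{err}(\check z)\ge1\}.
$$

This tends to zero for small $\delta$, since $d=O(\log n)$. ∎

## Appendix D: Proof of Theorem 3

Condition on memberships with community sizes $n/2+O(n^{2/3})$. Let $X_i$ and $X_i'$ be the numbers of neighbors of $i$ at time 1 in its own and in the other community.

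By Theorems 1 and 2, it suffices to verify their assumptions and to prove, for each small $\delta$, that w.h.p.

$$
N(\delta)\le n^{1-J+\delta},\qquad\text{and}\qquad N(\delta)\ge n^{1-J-\delta}\ \text{ if }J<1. \tag{10}
$$

**Lemma 6.** *Let $v=O(d)$ be an integer and $0\le J'<1$. Suppose that w.h.p. every node $i$ has conditional probability at least $n^{-J'+o(1)}$, given $Y_1^{-i}$, of the event $X_i=X_i'=v$. Then w.h.p. at least $n^{1-J'-o(1)}$ nodes have this property.*

*Proof.* Let $A$ count these nodes, and put $L=\lceil n^{1-J'-\zeta}\rceil$ with $\zeta>0$ small. Resample the row of a uniformly chosen node from its conditional law. This preserves the expectation of $\min(A,L)$.

A counted node can cease to be counted only if it is chosen, or is adjacent to the chosen node before or after resampling. The expected number lost is thus at most $CAd/n$. When $A>2L$, losses affect $\min(A,L)$ only if a degree exceeds $L/3$, which has probability $O(n^{-10})$.

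When $A<L$ and the hypothesis holds, the chosen node becomes newly counted with probability at least $n^{-J'+o(1)}$. Balancing gains and losses gives

$$
\operatorname{pr}(A<L)\le o(1)+n^{J'+o(1)}\,Ld/n\to0 .\qquad∎
$$

**Model I.** Conditions (A1), (A2) and (A4) hold as in Example 2, with $g_t=0$. W.h.p. all degrees in $Y_1$ are $O(d)$, and no two nodes have more than two common neighbors.

The graph $Y_1$ dominates an Erdős–Rényi graph whose adjacency matrix is $c\rho\mathbf 1\mathbf 1^\top+O(\sqrt d)$ in operator norm. Squaring this matrix gives the rectangle bound of Remark 1 for the closure weights, since the diagonal and the tied pairs remove only $O(n)$. So (A3) holds.

Given row $i$, the ties from its neighbors to its non-neighbors in a given community are independent. Their number has mean $O(d^2)$. By Bernstein's inequality and a union bound, w.h.p. the total closure weights from every node $i$ to its own and to the other community are

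$$
(a_1X_i+b_1X_i')/2+o(d)\qquad\text{and}\qquad(b_1X_i+a_1X_i')/2+o(d). \tag{11}
$$

Let $L_t$ be the log-likelihood ratio in transition $t$ for changing $z_i$, so that $m_i=-L_1-L_2$. A closure dyad of weight $w$ has Hellinger affinity $\exp\{-hw+O(w^2)\}$. On the event above,

$$
\mathrm E(e^{L_2/2}\mid Y_1)=\exp\{-\mu h(X_i+X_i')+o(d)\}.
$$

Also,

$$
\mathrm E\,e^{L_1/2-\mu h(X_i+X_i')}
=\left\{\frac{1+\sqrt{a_1b_1}\,\rho\, e^{-\mu h}}{\sqrt{(1+a_1\rho)(1+b_1\rho)}}\right\}^{n-1}=n^{-J+o(1)} .
$$

Markov's inequality gives the upper bound in (10).

For the lower bound, put $u=\tfrac12\sqrt{a_1b_1}\,e^{-\mu h}$. By Stirling's formula, $X_i=X_i'=\lfloor ud\rfloor$ has probability $n^{-J'+o(1)}$, where $J'=J-2u\mu h$. By Lemma 6, w.h.p. at least $n^{1-J'-o(1)}$ nodes have this property.

By (11), each of them has closure weight $\mu ud+o(d)$ to each community. Given $Y_1$, exponential tilting shows that it forms exactly $\lfloor\sqrt{a_2b_2}\,\mu ud\rfloor$ closure ties in each community with probability $n^{-2u\mu h+o(1)}$. In that case $L_1$ and $L_2$ are both $o(d)$.

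Each node shares closure dyads with only $O(d^2)$ others. Keeping a fraction $c/d^2$ of these nodes therefore makes the events independent. Chernoff's bound then gives the lower bound in (10).

**Model II.** Conditions (A1)–(A4) are immediate, with $x=1$ and $\beta=1$ known. Put $s_j=\deg_j(Y_1)/d$, and let $\lambda_l$ be the average of $e^{\phi'(s_j)}$ over community $l$.

Apply Lemma 2(a) to each row. W.h.p., all but $o(n)$ nodes $i$ of community 1 satisfy

$$
s_ie^{-\phi'(s_i)}=(a\lambda_1+b\lambda_2)/2+o(1),
$$

and symmetrically for community 2. By concavity, the left side increases in $s_i$ with derivative bounded below. So almost all $s_i$ in community $l$ are within $o(1)$ of one value $\bar s_l$, and $\lambda_l=e^{\phi'(\bar s_l)}+o(1)$. Subtracting the two equations gives

$$
\bar s_1-\bar s_2=a(\lambda_1^2-\lambda_2^2)/2+o(1).
$$

Since $\phi'$ is nonincreasing, this forces $\bar s_1-\bar s_2\to0$. Therefore $\bar s_l\to s_*$ and $\lambda_l\to\lambda$. Deleting any one row changes $\lambda_l$ by $O(1/d)$.

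Now use the expansion in Step 1 of Appendix C. Given $Y_1^{-i}$, and uniformly over $X,X'\le Cd$, the rows with $(X_i,X_i')=(X,X')$ have total weight

$$
\frac{(a\lambda d/2)^X\,(b\lambda d/2)^{X'}}{X!\,X'!}\ \exp\Big\{d\,\phi\Big(\frac{X+X'}d\Big)+o(d)\Big\}. \tag{12}
$$

Larger degrees have probability $O(n^{-10})$ for large $C$, with the exponent increasing in $C$, by Lemma 1(a). By Stirling's formula, the row normalizer is $\exp\{dF(\lambda\mu)+o(d)\}$ under either label. Hence

$$m_i=(X_i-X_i')\log(a/b)+o(d).$$

Multiplying (12) by $e^{-m_i/2}$ replaces both $a$ and $b$ by $\sqrt{ab}$. Summing gives

$$\operatorname{pr}(m_i\le\delta d\mid Y_1^{-i})\le n^{-J+\delta/2+o(1)},$$

which proves the upper bound in (10).

Finally, let $s$ attain $F(\lambda\sqrt{ab})$. By (12), the event $X_i=X_i'=\lfloor sd/2\rfloor$ has conditional probability $n^{-J+o(1)}$, and it implies $m_i=o(d)$. Lemma 6 gives the lower bound in (10). ∎
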